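\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\knorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Geq}{\Gamma_{\mathrm{eq}}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{examp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Exact Approximability of Nonconvex Penalties\\ in Constrained Sparse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a convex loss plus a nonconvex sparsity penalty can be minimized globally over a convex set accessed through projections.
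For every permutation-invariant Lipschitz penalty, we determine the smallest error attainable in polynomial time: any improvement is NP-hard and needs exponentially many projections.
For the squared top-$k$ penalty of Tono, Takeda and Gotoh, the optimal approximation ratio has a closed form, and a projected gradient method reaches it at the rate $\mathrm O(1/t^2)$.
For folded concave penalties, we then show that no algorithm saves more than a polynomial factor in projections over single steps of the DC (Difference of Convex functions) algorithm from a fixed list of starting points.
We also determine the optimal error for every budget of $e^{Rn}$ projections in dimension $n$; it is a distortion-rate function.
Finally, for least squares with a separable penalty and no inequality constraints, we find a different exact threshold, attained by semidefinite programming.
\end{abstract}

\section{Introduction}
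\subsection{Background}
Sparse models in statistics, signal processing and finance are often fitted with nonconvex penalties, which shrink large coefficients less than the $\ell_1$-norm does.
One family consists of separable penalties such as SCAD~\cite{FL}, MCP~\cite{MCP}, the log-sum penalty~\cite{CWB} and the capped-$\ell_1$ penalty~\cite{Zhang}.
Another consists of trimmed penalties, which leave the $k$ largest entries free~\cite{GTT}.
Both are commonly handled by the DC Algorithm (DCA)~\cite{PL}, which repeatedly minimizes a convex upper bound of the objective.

Many applications also impose a convex constraint $x\in C$.
For this setting, Tono, Takeda and Gotoh~\cite{TTG} introduced the penalty
\begin{align}
\Delta_k(x):=\|x\|_2^2-\knorm{x}_{k,2}^2,\label{eq:delta}
\end{align}
where $\knorm{x}_{k,2}^2$ is the sum of the $k$ largest squared entries of $x$.
Their proximal DC algorithm needs one projection onto $C$ per iteration.
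Their analysis concerns stationary points, and they single out a guarantee for the nonconvex problem, comparable to the $\mathrm O(1/t^2)$ rate of the convex case, as the main open issue.

Stationarity does not bound the gap to the optimal value, and exact sparse minimization is NP-hard~\cite{Nat}.
This leaves three questions.
What global guarantee can an efficient algorithm give?
How much work does a better guarantee cost?
How much of the difficulty is caused by the constraints?

\subsection{Contributions}
We answer these questions by matching upper and lower bounds.

First, we determine the optimal polynomial-time error for \emph{every} permutation-invariant Lipschitz penalty (Theorem~\ref{thm:threshold}).
It is the largest increase of the penalty that can be caused by replacing groups of entries with their averages.
For separable penalties, this means that minimizing the convex envelope is optimal.
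For the penalty $\rho\Delta_k$ with a ridge term $\frac\mu2\|x\|_2^2$, the optimal approximation ratio is
\[
\frac{(\kappa+1)^2}{4\kappa},\qquad \kappa=1+\frac{2\rho}{\mu}.
\]
It is reached at the rate $\mathrm O(1/t^2)$ with one projection per iteration, over any closed convex set (Theorem~\ref{thm:ratio}).

Second, we determine the cost of going below the threshold for folded concave penalties.
This class contains the four separable penalties above and the trimmed $\ell_1$-norm.
Any algorithm, however adaptive, can be replaced by single DCA steps from a fixed list of starting points, at a polynomial loss in the number of projections (Theorem~\ref{thm:multistart}).
The optimal error with $e^{Rn}$ projections is given by an information-theoretic formula (Theorem~\ref{thm:rate}).

Third, we determine the optimal error for least squares with a separable penalty when only equality constraints are present (Theorem~\ref{thm:eq}).
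It can be strictly smaller than the first threshold, and this happens for the Lagrangian form of~\eqref{eq:delta}.
In contrast, for SCAD and its relatives, the Lasso already satisfies every efficiently attainable separable guarantee that does not charge zero entries (Corollary~\ref{cor:lasso}).

Section~\ref{sec:prelim} fixes the model and reviews earlier work.
Section~\ref{sec:threshold} proves the general threshold, and Section~\ref{sec:topk} applies it to~\eqref{eq:delta}.
Sections~\ref{sec:multi} and~\ref{sec:eq} treat exponential budgets and equality constraints, respectively.
The two longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem settings}
We consider the problem
\[
\min_x\{f(x)+\Psi(x):x\in C\}.
\]
Guarantees in sparse optimization usually compare the output with a competitor that is held to a stricter standard, such as a smaller support.
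We therefore allow a second penalty $\Xi$ and define the \emph{error} of $\hat x\in C$ as
\begin{align}
f(\hat x)+\Psi(\hat x)-\min_{x\in C}\{f(x)+\Xi(x)\}.\label{eq:error}
\end{align}
For $\Xi=\Psi$, this is the usual optimality gap.
Unless stated otherwise, we assume the following.

\begin{assumption}\label{assump}
\begin{enumerate}[(a)]
\item $C\subseteq[-1,1]^n$ is nonempty, closed and convex, and is accessed through the Euclidean projection $\proj_C$.
\item $f$ is convex. Its values and subgradients are available, and the subgradients on $C$ are bounded by a fixed polynomial in $n$.
\item $\Psi$ and $\Xi$ are known, can be evaluated in polynomial time, and are $1$-Lipschitz on $[-1,1]^n$ for the norm $\|\cdot\|_1/n$.
\end{enumerate}
\end{assumption}
The size of the box and the Lipschitz constant are normalizations.
For any explicit $1$-Lipschitz convex function $h$, the projected subgradient method minimizes $f+h$ over $C$ to accuracy $\eta$ with $\mathrm{poly}(n,1/\eta)$ projections.
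A possibly randomized algorithm \emph{attains} error $\delta$ if, on every instance, it returns a point of $C$ with error at most $\delta$ with probability at least $1/2$.

A \emph{symmetric penalty} assigns a number $\Psi(X)$ to the law of each random variable $X\in[-1,1]$ in such a way that $|\Psi(X)-\Psi(Y)|\le\E|X-Y|$ for every coupling.
It acts on vectors of any dimension by $\Psi(x):=\Psi(x_J)$, where $J$ is uniform on $[n]=\{1,\dots,n\}$.

\begin{examp}[separable penalties]
For a $1$-Lipschitz function $\psi$, the choice $\Psi(X)=\E\psi(X)$ gives $\Psi(x)=\frac1n\sum_i\psi(x_i)$.
In the separable case we always write $\Xi(x)=\frac1n\sum_i\chi(x_i)$.
\end{examp}

\begin{examp}[trimmed penalties~\cite{GTT,TTG}]\label{ex:trim}
Let $\nu\ge0$ be $1$-Lipschitz, and let $\Psi(X)$ be the integral over $[0,1-p]$ of the quantile function of $\nu(X)$.
If $k=pn$ is an integer, then $n\Psi(x)$ is the sum of the $n-k$ smallest values $\nu(x_i)$.
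The choices $\nu(t)=|t|$ and $\nu(t)=t^2/2$ give the trimmed $\ell_1$-norm and $\Delta_k/2$.
\end{examp}

\subsection{Existing approaches to global guarantees}
\subsubsection{Algorithms}
Without convex constraints, hard thresholding matches the best $s$-sparse value with a support that is larger by a factor depending on the condition number~\cite{JTK,AS}.
De Vazelhes et al.~\cite{VYG} obtain a multiplicative guarantee for sets whose projection preserves supports.
The Shapley--Folkman lemma shows that convex envelopes are accurate when there are few coupling constraints or the data have low rank~\cite{UB,ADE}.
We make no such restriction on $C$.

\subsubsection{Lower bounds}
Chen et al.~\cite{CYW} prove that concave-penalized problems are NP-hard to solve within an additive error that is a sublinear power of the problem size.
Lin et al.~\cite{LMW} show, under a variant of the Small-Set Expansion Hypothesis, that the sparsity overhead for least squares cannot be a sublinear power of the condition number.
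To our knowledge, exact thresholds for general penalties and exact exponential rates have not been determined before.

Our proofs borrow several ideas.
Hiding a solution behind its average is the principle of Vondr\'ak's symmetry gap~\cite{Von}.
Oracle complexity has been related to polyhedral approximation for norm maximization~\cite{Bri}, and to centerpoints for mixed-integer programming~\cite{BO}.
Gaussian rounding and its matching hardness were developed for Grothendieck-type problems~\cite{KNS,GRSW,BRS}.

\section{Approximation threshold for constrained sparse optimization}\label{sec:threshold}
\subsection{Main idea}
If a convex set contains many rearrangements of a good solution, it also contains their average, whose penalty may be much larger.
We show that an efficient algorithm cannot get away from such an average, even when the set does contain a good solution.

The first lemma concerns projections.
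For a distribution $P$ on a finite subset of $\R^n$ and $N\ge1$, define
\[
Z(P,N):=\{\E_{x\sim Q}[x]:\ Q\text{ is a probability distribution with }Q\le NP\}.
\]
This polytope is known in statistics as a zonoid region~\cite{KM}.

\begin{lemma}\label{lem:hide}
Let $Z=Z(P,N)$, draw $x^*\sim P$, and put $C=\conv(Z\cup\{x^*\})$ and $f=0$.
An algorithm making at most $T$ projections returns a point of $C\setminus Z$ with probability at most $(T+1)/N$.
\end{lemma}
\begin{proof}
For fixed $g\in\R^n$, the event $\langle g,x^*\rangle>\max_{z\in Z}\langle g,z\rangle$ has probability below $1/N$.
Otherwise, the conditional mean of $x^*$ on this event would lie in $Z$ and exceed the maximum.

Fix the random bits of the algorithm and run it with $\proj_Z$ as its oracle.
Let $u_1,\dots,u_T$ be the queries, $u_{T+1}$ the output, and $z_t=\proj_Z(u_t)$.
These points do not depend on $x^*$, and $z_t$ maximizes $\langle u_t-z_t,\cdot\rangle$ over $Z$.
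Hence, with probability at least $1-(T+1)/N$, we have $\langle u_t-z_t,x^*-z_t\rangle\le0$ for all $t$.
In that case $z_t=\proj_C(u_t)$ for all $t$, so the run on $C$ is identical.
If its output lies in $C$, then $u_{T+1}=z_{T+1}\in Z$.
\end{proof}

\begin{rem}
The lemma also holds if a query may minimize an arbitrary convex function $h:\R^n\to\R$ over $C$, with ties broken by the oracle.
In the proof, $z_t-u_t$ is replaced by a subgradient of $h$ certifying optimality over $Z$.
Thus all our oracle lower bounds also bound the number of exactly solved convex subproblems.
\end{rem}

The second lemma gives the same effect for explicit polytopes.
An \emph{array} is a rational matrix $\xi\in[-1,1]^{a\times b}$ with at least one nonconstant row.
It defines random variables $(U,X)$, where $U$ is a uniform row index and $X$ is a uniform entry of that row.
Let $m_u$ and $\sigma_u^2$ be the mean and variance of row $u$.

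\begin{lemma}\label{lem:np}
Fix an array and $\zeta>0$.
Given a polytope $C\subseteq[-1,1]^n$ described by rational linear constraints, and a vector $\bar x$ whose entries are distributed as $m_U$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(yes)] $C$ contains a vector whose entries are distributed as $X$;
\item[(no)] every $x\in C$ satisfies $\|x-\bar x\|_2^2\le\zeta n$.
\end{itemize}
\end{lemma}
\begin{proof}
We reduce from Label Cover~\cite{ALMSS,Raz}.
An instance is a bipartite graph $(V,V',E)$, regular on the side $V$, with maps $\pi_e:[K]\to[K']$.
A labeling satisfies $e=(v,v')$ if $\pi_e$ sends the label of $v$ to that of $v'$.
For suitable constants $K,K'$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\zeta$ of the edges.

For $p\in\R^K$, let $\pi_ep\in\R^{K'}$ have entries $\sum_{\ell\in\pi_e^{-1}(j)}p(\ell)$.
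Consider all families of probability vectors $(p_v)_{v\in V}$ such that, for each $v'$, the vector $q_{v'}:=\pi_ep_v$ is the same for all edges $e=(v,v')$.
Let $C$ consist of the corresponding vectors
\begin{align}
x_{v,u,\omega}=\sum_{\ell=1}^Kp_v(\ell)\,\xi_{u,\omega_\ell}\qquad(v\in V,\ u\in[a],\ \omega\in[b]^K),\label{eq:code}
\end{align}
and put $\bar x_{v,u,\omega}=m_u$.
Since some row is nonconstant, each $p_v(\ell)$ is a fixed multiple of a difference of two entries of $x$.
So $C$ has an explicit linear description.
Computing variances over $\omega$ gives
\begin{align}
\frac1n\|x-\bar x\|_2^2=\E\sigma_U^2\cdot\frac1{|V|}\sum_{v\in V}\|p_v\|_2^2.\label{eq:var}
\end{align}

A satisfying labeling gives unit vectors $p_v$, and hence case (yes).
Conversely, given $x\in C$, label $v$ by a largest entry of $p_v$ and draw the label of $v'$ from $q_{v'}$.
An edge at $v$ is satisfied with probability at least $\max_\ell p_v(\ell)\ge\|p_v\|_2^2$.
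If no labeling satisfies more than a fraction $\zeta$ of the edges, \eqref{eq:var} is therefore at most $\zeta$.
\end{proof}

\subsection{Optimal error for symmetric penalties}
For symmetric penalties $\Psi$ and $\Xi$, define
\begin{align}
\Gamma:=\sup_{(U,X)}\big\{\Psi(\E[X\mid U])-\Xi(X)\big\},\label{eq:gamma}
\end{align}
where $(U,X)$ ranges over finitely supported pairs with $X\in[-1,1]$.
By continuity, it suffices to use pairs defined by arrays.

\begin{thm}\label{thm:threshold}
Let $\Psi$ and $\Xi$ be symmetric penalties, and fix $\eps>0$.
\begin{enumerate}[(a)]
\item A deterministic polynomial-time algorithm attains error $\Gamma+\eps$.
\item Attaining error $\Gamma-\eps$ is NP-hard, even if $f=0$ and $C$ is an explicit polytope.
\item Attaining error $\Gamma-\eps$ requires $e^{\Omega(n)}$ projections, even if $f=0$.
\end{enumerate}
Parts (b) and (c) remain true if $n$ is restricted to multiples of a given integer.
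\end{thm}
\begin{proof}
(a) Let $\Pi(y)$ be the convex hull of all rearrangements of $y\in[-1,1]^n$.
Each $z\in\Pi(y)$ equals $Ay$ for a doubly stochastic matrix $A$.
Take $U$ uniform on $[n]$ and, given $U$, let $X=y_j$ with probability $A_{Uj}$.
Then \eqref{eq:gamma} gives $\Psi(z)\le\Xi(y)+\Gamma$.
Consequently, for all $x\in[-1,1]^n$,
\begin{align}
\Psi(x)\le\Xi(y)+\Gamma+h_y(x),\qquad h_y(x):=n^{-1/2}\dist(x,\Pi(y)).\label{eq:major}
\end{align}
The function $h_y$ is convex and is computed by a convex quadratic program in $A$.

Take an integer $q\ge3/\eps$.
There are at most $(n+1)^{2q+1}$ sorted vectors $y\in[-1,1]^n$ with entries in $q^{-1}\mathbb Z$.
For each of them, minimize $f+h_y$ over $C$ to accuracy $1/q$, and return the result with the smallest value of $f+\Psi$.
Let $x^*$ minimize $f+\Xi$, and let $y$ be its sorted rounding.
Then $h_y(x^*)\le1/q$ and $\Xi(y)\le\Xi(x^*)+1/q$.
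By~\eqref{eq:major}, the error is at most $\Gamma+3/q$.

(b) Choose an array with $\Psi(m_U)-\Xi(X)\ge\Gamma-\eps/4$, and put $\zeta=(\eps/4)^2$.
In the notation of Lemma~\ref{lem:np},
\begin{align}
\|x-\bar x\|_2^2\le\zeta n\quad\Longrightarrow\quad\Psi(x)\ge\Xi(X)+\Gamma-\eps/2.\label{eq:near}
\end{align}
In case (yes), a point with error at most $\Gamma-\eps$ must violate the left-hand inequality.
In case (no), no point of $C$ violates it.
Thus the algorithm would distinguish the two cases.
Repeating the columns of the array makes $n$ a multiple of any given integer.

(c) Use the same array and assign the $n$ coordinates to its rows cyclically.
Let $P=\prod_iP_i$ draw each coordinate uniformly from its row, and let $\bar x$ be its mean.
Put $N=e^{\zeta n/2}$.
For $Q\le NP$ with marginals $Q_i$, Pinsker's inequality gives
\[
\|\E_Q[x]-\bar x\|_2^2\le2\sum_i\mathrm{KL}(Q_i\|P_i)\le2\,\mathrm{KL}(Q\|P)\le\zeta n.
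\]
So the conclusion of~\eqref{eq:near} holds on $Z(P,N)$, up to a term $o(1)$.
Moreover, $\Xi(x^*)\to\Xi(X)$ in probability for $x^*\sim P$.
By Lemma~\ref{lem:hide}, an algorithm with $T+1\le N/4$ succeeds with probability at most $1/4+o(1)$.
\end{proof}

In the separable case,
\[
\Gamma=\max_{|t|\le1}\{\psi(t)-\chi^{**}(t)\},
\]
where $\chi^{**}$ is the convex envelope of $\chi$ on $[-1,1]$.
Minimizing the single convex function $f(x)+\frac1n\sum_i\chi^{**}(x_i)$ then gives the optimal error.

\section{Accelerated algorithm for the top-$(k,2)$ penalty}\label{sec:topk}
We now consider the penalized problem of~\cite{TTG} with a ridge term:
\[
\min_{x\in C}F_k(x):=f(x)+\frac\mu2\|x\|_2^2+\rho\Delta_k(x),\qquad\mu,\rho>0.
\]
In this section, $C\subseteq\R^n$ is any nonempty closed convex set, and $f\ge0$ is convex with an $L_f$-Lipschitz gradient.
We compare $F_k$ with $F_s$ for $1\le s\le k$, and put
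\[
\kappa=1+\frac{2\rho}\mu,\qquad r=\frac ks,\qquad L=L_f+\mu+2\rho,\qquad
\alpha=\begin{cases}\dfrac{(\kappa+r)^2}{4\kappa r}&(r<\kappa),\\[2mm]1&(r\ge\kappa).\end{cases}
\]
Let $B_k=\{p\in[0,1]^n:\sum_ip_i\le k\}$.
Then $F_k=f+\frac\mu2\Theta_k$, where
\[
\Theta_k(x):=\min_{p\in B_k}\sum_i\big(\kappa-(\kappa-1)p_i\big)x_i^2 .
\]
As a convex substitute we use the squared box norm of McDonald et al.~\cite{MPS}:
\begin{align}
\Omega_s(x):=\min_{p\in B_s}\sum_i\frac{\kappa x_i^2}{1+(\kappa-1)p_i}.\label{eq:box}
\end{align}
The sum is jointly convex in $(x,p)$, so $\Omega_s$ is convex.
The function $\kappa\|x\|_2^2-\Omega_s(x)$ is a maximum of convex quadratics, so it is convex too.
Hence $\nabla\Omega_s$ exists and is $2\kappa$-Lipschitz.
Its entries are $2\kappa x_i/(1+(\kappa-1)p_i)$ for a minimizer $p$ in~\eqref{eq:box}.
If $x$ is $s$-sparse, we can take $p$ to be the indicator of its support.
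Otherwise $1+(\kappa-1)p_i=\min\{\kappa,\max\{1,|x_i|/\vartheta\}\}$, where $\vartheta$ is found by sorting so that $\sum_ip_i=s$.

Algorithm~\ref{alg:acc} applies the accelerated method of~\cite{BT} to $\widetilde F:=f+\frac\mu2\Omega_s$.

\begin{algorithm}[h]\caption{Accelerated projected gradient method for the top-$(k,2)$ penalty}\label{alg:acc}
\begin{algorithmic}
\STATE $x^{(0)}=y^{(1)}=\proj_C(0)$ and $\theta_1=1$.
\FOR{$t=1,2,\ldots$}
\STATE $x^{(t)}=\proj_C\big(y^{(t)}-\nabla\widetilde F(y^{(t)})/L\big)$ and $\theta_{t+1}=\big(1+\sqrt{1+4\theta_t^2}\big)/2$,
\STATE $y^{(t+1)}=x^{(t)}+\frac{\theta_t-1}{\theta_{t+1}}(x^{(t)}-x^{(t-1)})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ratio}
\begin{enumerate}[(a)]
\item For every $t\ge1$, Algorithm~\ref{alg:acc} satisfies
\[
F_k(x^{(t)})\le\alpha\Big(1+\frac{4L}{\mu(t+1)^2}\Big)\min_{x\in C}F_s(x).
\]
\item Fix $\kappa$, a rational $r\in[1,\kappa)$ and $\alpha'\in(0,\alpha)$.
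Finding $x\in C$ with $F_k(x)\le\alpha'\min_CF_s$ is NP-hard and requires $e^{\Omega(s)}$ projections, even if $f=0$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Elementary maximization gives
\begin{align}
\max_{u\ge0}\frac{(1+u)(\kappa-ru)}{\kappa}=\alpha,\label{eq:scalar}
\end{align}
with the maximum at $u=(\kappa-r)/(2r)$ if $r<\kappa$.
Given $p\in B_s$, put $p'_i=\min\{1,rp_i\}$, so that $p'\in B_k$.
Then
\[
\kappa-(\kappa-1)p_i'\le\frac{\alpha\kappa}{1+(\kappa-1)p_i}.
\]
This follows from~\eqref{eq:scalar} if $p_i'=rp_i$, and from $\alpha\ge1$ if $p_i'=1$.
Hence $\Theta_k\le\alpha\Omega_s$.
Binary vectors $p$ show that $\Omega_s\le\Theta_s$.
Since $f\ge0$, we obtain $F_k\le\alpha\widetilde F$ and $\frac\mu2\|\cdot\|_2^2\le\widetilde F\le F_s$.

Let $\tilde x$ minimize $\widetilde F$ over $C$.
By~\cite[Theorem~4.4]{BT},
\[
\widetilde F(x^{(t)})\le\widetilde F(\tilde x)+\frac{2L\|x^{(0)}-\tilde x\|_2^2}{(t+1)^2}.
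\]
The claim follows because $\|x^{(0)}-\tilde x\|_2^2\le\|\tilde x\|_2^2\le2\widetilde F(\tilde x)/\mu$.

(b) Take a rational $p$ close to $(\kappa-r)/(2r(\kappa-1))$, so that $0<rp<1$.
Put $s=pn$, $k=rpn$ and $u=(\kappa-1)p$.
For a small constant $c>0$, the functions $\Psi=c\,\Theta_k/n$ and $\Xi=c\alpha'\Theta_s/n$ are symmetric penalties, as in Example~\ref{ex:trim}.
Let $U$ be constant, and let $X$ equal $1$ with probability $p$ and $1/\kappa$ otherwise.Then $\E X=(1+u)/\kappa$, and
\[
\Psi(\E X)=c\Big(\frac{1+u}\kappa\Big)^2(\kappa-ru),\qquad\Xi(X)=c\alpha'\,\frac{1+u}\kappa .
\]
By~\eqref{eq:scalar}, the first value is larger when $p$ is close enough to its target.
So $\Gamma>0$.
An $\alpha'$-approximation would attain error $0$, and Theorem~\ref{thm:threshold} applies.
\end{proof}

\begin{rem}
A stationary point of $F_k$ can be worse than this guarantee.
Let $k=s=1$, $f=0$ and $C=\{x\in\R^2:x_1+\kappa x_2=1+\kappa\}$.
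The point $(1,1)$ is fixed by the proximal DC algorithm if the first entry is treated as the largest.
Its value exceeds the optimum by the factor $1+(\kappa-1)^2/\kappa$, whereas $\alpha=1+(\kappa-1)^2/(4\kappa)$.
\end{rem}

The same tools settle how close to sparsity one can get inside a convex set.
Note that $\sqrt{\Delta_k(x)}$ is the distance from $x$ to the $k$-sparse vectors.

\begin{cor}
Suppose that $C$ contains an $s$-sparse vector of Euclidean norm at most $1$.
Every minimizer of $\|x\|_1$ over $C$ satisfies $\Delta_k(x)\le s/(4k)$.
For any fixed rational $r=k/s\ge1$ and $c<1/4$, finding $x\in C$ with $\Delta_k(x)\le cs/k$ is NP-hard and requires $e^{\Omega(s)}$ projections.
\end{cor}
\begin{proof}
The upper bound is a standard estimate.
If $\vartheta$ is the $k$-th largest magnitude in $x$, then
\[
\Delta_k(x)\le\vartheta(\|x\|_1-k\vartheta)\le\frac{\|x\|_1^2}{4k}\le\frac s{4k}.
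\]
For the lower bounds, take a one-row array of zeros and ones whose mean $p$ is slightly below $1/(2r)$.
Use the instances from the proof of Theorem~\ref{thm:threshold} with $n=2k$, scaled by $s^{-1/2}$.
The hidden point has at most $s$ nonzero entries and norm at most $1$; in the oracle construction this holds with probability $1-o(1)$.
The scaled mean has $\Delta_k=rp^2>c/r$.
For small $\zeta$, this strict inequality persists within distance $\sqrt{2r\zeta}$ of the scaled mean, which is where the algorithm is confined.
\end{proof}

\section{DC algorithm with multiple starting points}\label{sec:multi}
We next ask what a larger number of projections can achieve.
We call $\Psi$ \emph{folded concave} if $\Psi(x)=\Psi(|x|)$, with absolute values taken entrywise, and $\Psi$ is concave and nondecreasing on $[0,1]^n$.
After scaling, this covers SCAD, MCP, the log-sum and capped-$\ell_1$ penalties, the trimmed $\ell_1$-norm, and $\|x\|_1-\|x\|_2$.
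Throughout this section, $\Psi$ is folded concave and $\Xi(x)=\Xi(|x|)$.

At each $z\in[0,1]^n$, the function $\Psi$ has a supergradient $w\in[0,1/n]^n$; at the boundary, take a limit from the interior.
We call $\ell(y)=\Psi(z)+\langle w,y-z\rangle$ a \emph{tangent} at $z$.
The function $\ell(|x|)$ is convex and bounds $\Psi(x)$ from above.
Minimizing $f(x)+\ell(|x|)$ is one DCA step from $z$, also known as a local linear approximation step~\cite{ZL}.

\begin{algorithm}[h]\caption{One-step DCA with multiple starting points}\label{alg:multi}
\begin{algorithmic}
\STATE Input: tangents $\ell_1,\dots,\ell_M$ and an accuracy $\eta>0$.
\FOR{$j=1,\ldots,M$}
\STATE Compute $x^{(j)}\in C$ minimizing $f(x)+\ell_j(|x|)$ to accuracy $\eta$.
\ENDFOR
\STATE Return the point $x^{(j)}$ with the smallest value of $f+\Psi$.
\end{algorithmic}
\end{algorithm}

If $x^*$ minimizes $f+\Xi$ over $C$, the error of Algorithm~\ref{alg:multi} is at most
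\begin{align}
\min_j\ell_j(|x^*|)-\Xi(x^*)+\eta.\label{eq:multi}
\end{align}

\subsection{Optimality among all algorithms}
The next theorem holds in each fixed dimension and does not require symmetry.

\begin{thm}\label{thm:multistart}
Suppose that some algorithm attains error $\delta$ with at most $T$ projections on the instances with $f=0$.
For every integer $q\ge2$, there is a fixed list of at most
\[
9q^2(T+1)\,n\log(q+1)
\]
tangents for which Algorithm~\ref{alg:multi} with $\eta=1/q$ attains error $\delta+4/q$ on all instances.
\end{thm}
\begin{proof}
The values of $\Xi$ on $[0,1]^n$ lie in an interval of length $1$.
Split the grid $\{0,\eta,\dots,1\}^n$ into $q$ classes such that, on each class, $\Xi$ takes values in an interval $[c-\eta,c]$.

Let $Y$ be a nonempty subset of one class, let $P$ be uniform on $Y$, and put $N=4(T+1)$.
Run the given algorithm on the instance of Lemma~\ref{lem:hide}.
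With probability at least $1/2$, it returns a point of $C$ with $\Psi\le c+\delta$.
With probability at most $1/4$, it returns a point of $C\setminus Z(P,N)$.
Hence there is $z=\E_Q[y]$ with $Q\le NP$ and $\Psi(z)\le c+\delta$.

Let $\ell$ be a tangent at $z$.
It has $Q$-mean $\Psi(z)$ and varies by at most $1$ on $[0,1]^n$.
By Markov's inequality, the event $\ell(y)\le\Psi(z)+\eta$ has $Q$-probability at least $\eta/(1+\eta)\ge\eta/2$.
Therefore
\begin{align}
\ell(y)\le\Xi(y)+\delta+2\eta\label{eq:cover}
\end{align}
holds on at least a fraction $\eta/(2N)$ of $Y$.

Starting with a whole class, add $\ell$ to the list, remove the points satisfying~\eqref{eq:cover}, and repeat.
A class has at most $(q+1)^n$ points, so it is exhausted after at most $9q(T+1)n\log(q+1)$ rounds.
Rounding $|x^*|$ to the grid changes each of $\ell$ and $\Xi$ by at most $\eta/2$.
The claim now follows from~\eqref{eq:multi}.
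\end{proof}

\subsection{Exact exponential rate}
The list in Theorem~\ref{thm:multistart} is not explicit.
For symmetric penalties, an explicit random list has the optimal exponential size.
Writing $I$ for mutual information in nats, define
\begin{align}
D(R):=\sup_X\ \inf_{W:\ I(X;W)\le R}\big\{\Psi(\E[X\mid W])-\Xi(X)\big\}.\label{eq:DR}
\end{align}
Here $X\in[0,1]$ takes finitely many values with rational probabilities, and $W$ is finitely supported.
For smooth separable $\Psi=\Xi$, the inner problem is the distortion-rate problem for the Bregman divergence of $-\psi$; see~\cite{Ban}.

\begin{thm}\label{thm:rate}
Let $\Psi$ and $\Xi$ be symmetric, with $\Psi$ folded concave in every dimension.
For all $R>0$ and $\eps>0$, the following hold when $n$ is large enough.
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg:multi} with random starting points attains error $D(R)+\eps$ with at most $e^{Rn}$ projections.
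\item No algorithm with at most $e^{Rn}$ projections attains error $D(R)-\eps$, even if $f=0$.
\end{enumerate}
\end{thm}
The proof, including the distribution of the starting points, is in Appendix~\ref{app:rate}.

\begin{examp}[capped-$\ell_1$ penalty]
Let $\psi(t)=\chi(t)=\min\{|t|,1/2\}$, and let $h$ be the binary entropy function.
Then
\[
D(\log2-h(d))=d/2\qquad(0\le d\le1/2).
\]
For the upper bound, let $W$ be the indicator of $X>1/2$, flipped with probability $d$.
Then $I(X;W)\le\log2-h(d)$.
Bounding $\psi(t)$ by $t$ when $W=0$ and by $1/2$ when $W=1$ loses at most $d/2$.

For the lower bound, let $X$ be uniform on $\{0,1\}$ and put $Y=\E[X\mid W]$.
Since $2\psi(Y)=Y+\min\{Y,1-Y\}$, the difference in~\eqref{eq:DR} equals $\frac12\E\min\{Y,1-Y\}$.
By Fano's inequality, this is at least $d/2$.

Thus an optimality gap $\delta\in(0,1/4)$ costs $\exp\big((\log2-h(2\delta)+o(1))n\big)$ projections.
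\end{examp}

\section{Problems without inequality constraints}\label{sec:eq}
The proof of Lemma~\ref{lem:np} uses the inequalities $p_v\ge0$.
We now show how the threshold changes when inequalities are not available.

In this section, $f$ is an explicit convex quadratic and $C$ is an explicit affine subspace, possibly $\R^n$.
The penalties are separable, with $1$-Lipschitz functions $\psi:\R\to[0,\infty)$ and $\chi:[-1,1]\to\R$.
The output may be any point of $C$, while the minimum in~\eqref{eq:error} is taken over $C\cap[-1,1]^n$, assumed nonempty.

Let $G$ be a standard Gaussian variable, and let $\sigma(X)$ denote the standard deviation of $X$.
Define
\begin{align}
\Geq:=\min_{\tau}\ \sup_X\big\{\E\,\psi\big(\E X+\tau\,\sigma(X)\,G\big)-\E\chi(X)\big\}.\label{eq:geq}
\end{align}
Here $X\in[-1,1]$ is finitely supported, and $\tau\ge0$ is a random variable independent of $G$ with $\E\tau^2\le1$.
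Taking $\tau=0$ shows that $\Geq\le\Gamma$.

\begin{thm}\label{thm:eq}
Fix $\eps>0$.
\begin{enumerate}[(a)]
\item A randomized polynomial-time algorithm has expected error at most $\Geq+\eps$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm has expected error at most $\Geq-\eps$, even if $C=\R^n$ and $f$ is a least squares loss.
\end{enumerate}
\end{thm}
The algorithm solves a semidefinite program and adds Gaussian noise to its solution.
See Appendix~\ref{app:eq} for the proof.

\begin{examp}[the two thresholds differ]
Let $\psi(t)=\chi(t)=\min\{t^2,1/4\}$.
This is a Lagrangian form of~\eqref{eq:delta}, since $\sum_i\psi(x_i)=\min_k\{\Delta_k(x)+k/4\}$.
A direct computation gives $\Gamma=1-\sqrt3/2$ and
\[
\psi(m)-\psi^{**}(m)\le\Gamma-2\Gamma\,\big||m|-\tfrac12\big|\qquad(|m|\le1).
\]
Take a small constant $\tau>0$, and write $m=\E X$ and $\sigma=\sigma(X)$.
As $\psi(t)-t^2$ is concave, $\E\psi(m+\tau\sigma G)\le\psi(m)+\tau^2$.
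So the expression in braces in~\eqref{eq:geq} is at most $\Gamma-2\Gamma\tau^{3/2}+\tau^2$ if $||m|-\frac12|\ge\tau^{3/2}$, and at most $\Gamma/2+\tau^2$ if $\sigma\le\Gamma/2$.
In the remaining case, the concave kink at $\pm1/2$ gives $\E\psi(m+\tau\sigma G)\le\psi(m)-c\tau+2\tau^{3/2}$ for an absolute constant $c>0$.
Hence $\Geq<\Gamma$.
\end{examp}

For penalties with a kink at the origin, noise is of no use if zero entries are to be free.

\begin{cor}\label{cor:lasso}
Let $\psi$ be even, and concave and nondecreasing on $[0,\infty)$.
Suppose that $\psi(0)=\chi(0)=0$ and $\lambda:=\psi'(0+)>0$.
Then each of $\Gamma\le0$ and $\Geq\le0$ is equivalent to $\chi(t)\ge\lambda|t|$ on $[-1,1]$.
\end{cor}
\begin{proof}
If $\chi(t)\ge\lambda|t|$, then $\psi(t)\le\lambda|t|\le\chi^{**}(t)$, so $\Geq\le\Gamma\le0$.
Conversely, suppose $\Geq\le0$, and let $X$ equal $t\ne0$ with probability $p$ and $0$ otherwise.
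The optimal $\tau$ satisfies
\[
\E\psi\big(pt+\tau|t|\sqrt{p(1-p)}\,G\big)\le p\chi(t).
\]
Dividing by $\sqrt p$ and letting $p\to0$, Fatou's lemma gives $\tau=0$ almost surely.
Dividing by $p$ instead then gives $\lambda|t|\le\chi(t)$.
\end{proof}

When $\chi(t)\ge\lambda|t|$, the Lasso~\cite{Tib} with parameter $\lambda/n$ has error at most $0$.
So, unless $\mathrm{NP}=\mathrm{RP}$, no efficient method for SCAD or MCP regression has a guarantee of this form that the Lasso lacks.

\section{Conclusions}
We have determined the optimal polynomial-time error for symmetric penalties under convex constraints, and for separable penalties in least squares problems with equality constraints.
For the top-$(k,2)$ penalty, the optimal ratio is reached at an accelerated rate with one projection per iteration.
For folded concave penalties, DCA with multiple starting points is optimal up to polynomial factors in the number of projections, and we have identified its exponential rate.

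All of these are worst-case statements.
They do not exclude an advantage of nonconvex penalties under statistical assumptions on the data.
Two questions remain open.
The top-$(k,2)$ penalty is not folded concave, and we have not determined its exact exponential rate below the threshold.
Also, the rate in Theorem~\ref{thm:rate} counts oracle calls, and we do not know whether it is optimal for the running time on explicit polytopes.

\appendix
\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
We first show that $D$ is continuous on $(0,\infty)$.
Let $0<R_1<R_2$ and $I(X;W)\le R_2$.
Replace $W$ by a new erasure symbol, independently with probability $1-R_1/R_2$.
The mutual information becomes at most $R_1$, and the conditional mean changes only upon erasure.
Hence
\[
D(R_2)\le D(R_1)\le D(R_2)+1-R_1/R_2.
\]

We also use a standard counting bound~\cite[Chapter~11]{CT}.
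On an alphabet of size $b$, the number of sequences of length $m$ with a given empirical law of entropy $H$ lies between $(m+1)^{-b}e^{mH}$ and $e^{mH}$.

\paragraph{Part (a).}
Let $\eta=1/q$ for an integer $q\ge8/\eps$, and choose $R'\in(0,R)$ with $D(R')\le D(R)+\eta$.
Let $\mathcal M=\{(j-\frac12)/q:j\in[q]\}$.
To draw a starting point $z\in\mathcal M^n$, choose one of the at most $(n+1)^q$ histograms uniformly, and then a uniformly random arrangement of it.
Use a tangent whose slope $w$ is constant on the level sets of $z$.
Such a slope exists, since we can average over the permutations fixing $z$.

Let $x^*$ minimize $f+\Xi$.
Round $|x^*|$ to $y\in\mathcal M^n$, and let $X$ be a uniform entry of $y$.
By~\eqref{eq:DR}, there is $W$ with $I(X;W)\le R'$ and $\Psi(\E[X\mid W])\le\Xi(y)+D(R')+\eta$.
Let $V$ be the rounding of $\E[X\mid W]$ to $\mathcal M$.
Then
\begin{align}
I(X;V)\le R',\qquad\big|\E[X-V\mid V]\big|\le\eta,\qquad\Psi(V)\le\Xi(y)+D(R)+3\eta.\label{eq:V}
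\end{align}

By rounding counts, we can choose $z^0\in\mathcal M^n$ so that the empirical law of the pairs $(y_i,z_i^0)$ differs from the law of $(X,V)$ by at most $1/n$ in each of the $q^2$ cells.
Its mutual information is at most $R'+o(1)$.
Here and below, $o(1)$ is uniform in $y$ because $q$ is fixed.

Call $z$ \emph{good} if the pairs $(y_i,z_i)$ have this same empirical law.
Apply the lower counting bound on each level set of $y$, and the upper bound to the histogram of $z^0$.
This shows that a random starting point is good with probability at least
\[
(n+1)^{-q-q^2}e^{-n(R'+o(1))}.
\]
For a good $z$, the choice of $w$ and~\eqref{eq:V} give
\[
\langle w,y-z\rangle\le\sum_{v\in\mathcal M}\Big|\frac1n\sum_{i:\,z_i=v}(y_i-v)\Big|\le\eta+o(1).
\]
Also $\Psi(z)=\Psi(V)+o(1)$.
Accounting for the rounding of $|x^*|$, we obtain
\[
\ell(|x^*|)\le\Xi(x^*)+D(R)+5\eta+o(1).
\]
Among $e^{n(R'+o(1))}$ independent starting points, one is good with probability at least $1/2$.
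Each costs polynomially many projections, so the total is at most $e^{Rn}$ for large $n$.
By~\eqref{eq:multi}, the error is at most $D(R)+6\eta+o(1)\le D(R)+\eps$.

\paragraph{Part (b).}
Choose $R<R'<R''$ with $D(R'')>D(R)-\eps/3$.
Fix $X$ for which the infimum in~\eqref{eq:DR} at rate $R''$ exceeds $D(R)-2\eps/3$.
Let $b$ be a common denominator of its probabilities, and put $m=b\lfloor n/b\rfloor$.
Let $P$ be uniform on the vectors whose first $m$ entries have the empirical law of $X$ and whose other entries vanish.
Put $N=e^{R'm}$.

Consider $z=\E_Q[x]$ with $Q\le NP$.
By the counting bound,
\[
H(Q)\ge mH(X)-b\log(m+1)-R'm.
\]
Draw $x\sim Q$ and an independent uniform index $W\in[m]$.
Then $X':=x_W$ has the law of $X$, and $\E[X'\mid W]=z_W$.
By subadditivity of entropy,
\[
I(X';W)=H(X)-\frac1m\sum_{i=1}^mH(x_i)\le H(X)-\frac{H(Q)}m\le R''
\]
for large $n$.
Hence, for every $x^*$ in the support of $P$ and every $z\in Z(P,N)$,
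\[
\Psi(z)-\Xi(x^*)\ge D(R)-\frac{2\eps}3-\frac{2b}n>D(R)-\eps.
\]
By Lemma~\ref{lem:hide}, an algorithm with $e^{Rn}$ projections succeeds with probability at most $(e^{Rn}+1)/N$, which tends to $0$.\qed

\subsection{Proof of Theorem~\ref{thm:eq}}\label{app:eq}
Let $\mathcal T$ be the set of laws of $\tau\ge0$ with $\E\tau^2\le1$.
It is convex and weakly compact.
By uniform integrability, the expectation of a Lipschitz function of $\tau$ is continuous on $\mathcal T$.
In particular, the minimum in~\eqref{eq:geq} is attained.

\paragraph{Part (a).}
Write $C=\{x:Ax=b\}$ and $f(x)=x^\top Sx+c^\top x+c_0$ with $S\succeq0$.
Let $\eta=1/q$ for an integer $q\ge3/\eps$.
The variables of our semidefinite program are a vector $m$, a matrix $M\succeq mm^\top$, and the laws of random variables $X_1,\dots,X_n$ on $\eta\mathbb Z\cap[-1,1]$.
It reads
\begin{align*}
\min\quad&\langle S,M\rangle+c^\top m+c_0+\frac1n\sum_i\E\chi(X_i)\\
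\text{s.t.}\quad&Am=b,\quad AM=bm^\top,\quad\E X_i=m_i,\quad|\E X_i^2-M_{ii}|\le\eta^2\quad(i\in[n]).
\end{align*}
As usual, we ignore numerical errors in solving it and in sampling.
A point $x^*\in C\cap[-1,1]^n$ gives a feasible solution: take $m=x^*$, $M=mm^\top$, and let $X_i$ be the unbiased rounding of $x_i^*$ to the adjacent grid points.
So the optimal value is at most $f(x^*)+\Xi(x^*)+\eta$.

Put $\Sigma=M-mm^\top$, and output
\[
\hat x=m+\tau g,\qquad g\sim N(0,\Sigma).
\]
Here $\tau$ is independent of $g$ and is optimal in~\eqref{eq:geq} up to $\eta$.
By truncating and rounding down, we can take its law to be a fixed finitely supported one.
Since $A\Sigma=0$, we have $\hat x\in C$.
Since $\E\tau^2\le1$, we have $\E f(\hat x)\le\langle S,M\rangle+c^\top m+c_0$.
Finally, $|\sqrt{\Sigma_{ii}}-\sigma(X_i)|\le\eta$, so
\[
\E\psi(\hat x_i)\le\E\chi(X_i)+\Geq+2\eta.
\]
The expected error is at most $\Geq+3\eta$.

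\paragraph{Part (b).}
We may assume that $\eps$ is rational, and put $\eta=\eps/12$.
For an array, define
\[
\varphi(t):=\E\psi(m_U+t\sigma_UG)-\E\chi(X)\qquad(t\ge0).
\]
Apply the minimax theorem to $\mathcal T$ and to finite mixtures of the variables $X$ in~\eqref{eq:geq}.
After a rational approximation, this yields an array with $\E\varphi(\tau)\ge\Geq-\eta$ for all laws in $\mathcal T$.

The function $y\mapsto\inf\{\E\varphi(\tau):\E\tau^2\le y\}$ is finite, convex and nonincreasing on $[0,\infty)$.
Let $-\beta_0$ be a subgradient at $y=1$, and take a rational $\beta\in(\beta_0,\beta_0+\eta]$.
Then $\beta>0$ and
\begin{align}
\varphi(t)+\beta(t^2-1)\ge\Geq-2\eta\qquad(t\ge0).\label{eq:dual}
\end{align}
Put $c=\beta+\E\chi(X)+\Geq$.
Choose $B\ge1$ with $\beta B^2\ge c$, and $\vartheta\in(0,1)$ with $\vartheta|c|\le\eta$.

We reduce from Smooth Label Cover~\cite{GRSW}, in the form used in~\cite{BRS}.
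An instance is a regular graph $(V,E)$ with maps $\pi_{ev}:[K]\to[K']$ for $v\in e\in E$.
An edge is satisfied if the labels of its endpoints have the same image.
For every $\zeta>0$ there is $d$ such that, for every $\gamma>0$ and suitable constants $K,K'$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\zeta$ of the edges.
The instances have the following properties:
\begin{enumerate}[(i)]
\item every fiber of every $\pi_{ev}$ has at most $d$ elements;
\item for each $v$ and $\ell\ne\ell'$, at most a fraction $\gamma$ of the edges $e\ni v$ have $\pi_{ev}(\ell)=\pi_{ev}(\ell')$;
\item for every $\theta>0$, every set of $\theta|V|$ vertices spans at least $\theta^2|E|/2$ edges.
\end{enumerate}
We choose
\[
\zeta<\frac{\vartheta^2}4\Big(\frac{\eta^2}{4B^2}\Big)^2,\qquad
J=\frac{16d^2B^2}{\eta^2},\qquad\gamma=\frac{\vartheta^2}{4J^2}.
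\]

Let $C$ be the affine space of vectors~\eqref{eq:code}, where now $p_v\in\R^K$ may have entries of either sign, subject to
\[
\sum_\ell p_v(\ell)=1,\qquad\pi_{ev}p_v=\pi_{ev'}p_{v'}\quad(e=\{v,v'\}\in E).
\]
If $C$ is empty, the instance is unsatisfiable, and this is detected by linear algebra.
Put $f(x)=\beta\|x-\bar x\|_2^2/(n\,\E\sigma_U^2)$ and $t_v=\|p_v\|_2$.
By~\eqref{eq:var}, $f(x)+\Psi(x)$ is the average over $v$ of the nonnegative quantities
\[
c_v:=\beta t_v^2+\E_{u,\omega}\,\psi(x_{v,u,\omega}).
\]
A satisfying labeling gives $x^*\in C\cap[-1,1]^n$ with $f(x^*)+\Xi(x^*)=c-\Geq$.

Now suppose that no labeling satisfies more than a fraction $\zeta$ of the edges, and let $x\in C$.
If $t_v>B$, then $c_v\ge c$.
If $\|p_v\|_\infty\le\eta$, then, for fixed $u$, the variable $x_{v,u,\omega}-m_u$ is a sum of independent centered terms $Y_\ell$ with $|Y_\ell|\le2\eta$ and total variance $t_v^2\sigma_u^2$.
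Its Wasserstein distance from the centered Gaussian with that variance is at most $\sum_\ell\E|Y_\ell|^3/\sum_\ell\E Y_\ell^2\le2\eta$~\cite{Gol}; the case of zero variance is trivial.
So~\eqref{eq:dual} gives $c_v\ge c-4\eta$.

Call the remaining vertices \emph{marked}; they satisfy $t_v\le B$ and $\|p_v\|_\infty>\eta$.
We claim that fewer than $\vartheta|V|$ vertices are marked, and follow the decoding argument of~\cite{BRS}.
Suppose otherwise.
For marked $v$, the set $\Lambda_v=\{\ell:|p_v(\ell)|\ge\eta/(4d)\}$ has at most $J$ elements.
By (ii), (iii) and regularity, at least a fraction $\vartheta^2/2-\gamma J^2=\vartheta^2/4$ of the edges $e=\{v,v'\}$ have both endpoints marked, with $\pi_{ev}$ injective on $\Lambda_v$ and $\pi_{ev'}$ injective on $\Lambda_{v'}$.

For such an edge, take $\ell$ with $|p_v(\ell)|>\eta$ and put $j=\pi_{ev}(\ell)$.
By (i), $|(\pi_{ev}p_v)(j)|\ge3\eta/4$, and hence $|(\pi_{ev'}p_{v'})(j)|\ge3\eta/4$.
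By (i) again, some $\ell'\in\pi_{ev'}^{-1}(j)$ has $|p_{v'}(\ell')|\ge\eta/2$.
Label each marked vertex $v$ uniformly at random from the at most $4B^2/\eta^2$ labels with $|p_v(\ell)|\ge\eta/2$.
Each of these edges is then satisfied with probability at least $(\eta^2/(4B^2))^2$.
This contradicts the choice of $\zeta$ and proves the claim.
It follows that $f+\Psi\ge c-5\eta$ on $C$.

To remove the constraint, replace $f$ by the least squares loss
\[
\tilde f(x)=f(\proj_C(x))+\frac1{4\eta n}\|x-\proj_C(x)\|_2^2\qquad(x\in\R^n).
\]
It agrees with $f$ on $C$.
Since $t^2/(4\eta)-t\ge-\eta$, the Lipschitz property of $\Psi$ gives $\tilde f+\Psi\ge c-6\eta=c-\eps/2$ on all of $\R^n$.

On a satisfiable instance, in contrast, an algorithm with expected error at most $\Geq-\eps$ has expected objective value at most $c-\eps$.
The objective is nonnegative.
By Markov's inequality, the value is below $c-3\eps/4$ with at least a fixed positive probability.
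Repeating the algorithm therefore decides Smooth Label Cover with one-sided error.\qed

\end{document}
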